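# The Critical Temperature of Homogenized Q-Learning in Finite-State Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kerzreho showed that softmax Q-tables interacting in a finite Markov game follow an ordinary differential equation (ODE) when the learning rate tends to zero. We ask how high the temperature must be for this ODE to converge in every game. For $n$ players, rewards in $[0,1]$, uniform exploration rate $\varepsilon$ and discount factor $\gamma\to1$, we prove that the critical temperature is asymptotic to
$$(1-\varepsilon)\sqrt{\frac{n-1}{8}}\;(1-\gamma)^{-3/2}.$$
Above it, the ODE is globally exponentially stable. At any fixed fraction of it, and for $\gamma$ near one, there are common-interest games in which almost every trajectory fails to converge, although all policies stay nearly uniform. The exponent $3/2$ persists in constant-sum games and in games with two actions. It comes from the maximum in the Q-learning target: with an on-policy target, a temperature of order $(1-\gamma)^{-1}$ suffices.

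## 1 Introduction

### 1.1 Background and Motivation

Kerzreho [1] approximates reinforcement learners in a Markov game by an ODE, obtained by averaging their updates over the stationary law of play. The main example there is a Q-table that acts through a softmax but bootstraps through a hard maximum. The approximation holds on bounded time intervals. Long-run results such as [2] need an exponentially stable attractor, and [1] points out that this cannot be assumed with several agents.

Such an attractor does exist at very high temperature, because each agent then faces almost stationary opponents. We ask at what temperature this guarantee is lost.

Earlier work gives sufficient conditions and particular examples. Without states, high temperature forces the smoothed Q-learning dynamics to converge [3], while incremental Q-learning can oscillate in the prisoner's dilemma [4]. With states, there are contraction results for mean field games [5] and for weakly coupled softmax Q-value iteration [6]. The latter rests on a perturbation bound of order $(1-\gamma)^{-2}$. There is also a convergence theorem for risk-averse agents under monotonicity assumptions [7], and a local spectral criterion for actor–critic dynamics [8]. For one agent, SARSA converges when its policy is sufficiently smooth [9] and can fail otherwise [10].

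In our setting, the usual one-step contraction argument requires a temperature above $\frac12(n-1)(1-\gamma)^{-2}$. Since Q-values are at most $(1-\gamma)^{-1}$, one might expect instead that the threshold has order $(1-\gamma)^{-1}$. Neither order is correct.

### 1.2 Contributions

We determine the critical temperature asymptotically, including its constant, and give explicit bounds for every $\gamma$ and $n$. To our knowledge, both the exponent $3/2$ and the constant are new. The same asymptotic threshold governs global stability, convergence of typical trajectories and uniqueness of the rest point. Giving all players the same reward does not lower it. As a comparison, we show that on-policy tables are stable at much lower temperatures.

Several ingredients are borrowed. The upper bound uses the likelihood-ratio formula [11] and rectangular uncertainty sets [12]. Its square-root gain is related to the sample complexity bounds of [13], and its extremal random walk to the maximal variation of a bounded martingale [14]. The nonconvergent game uses the classical instability of long negative feedback loops [15]. The on-policy proof refines the stationarity argument of [16], in analogy with small-data estimates for quadratic backward equations [17].

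### 1.3 Structure

Section 2 recalls the ODE and defines the critical temperature. Section 3 states the results and proves the main theorem. Section 4 exhibits the mechanism in a two-action coordination game. Section 5 discusses consequences and limitations. The remaining proofs are in Appendix A.

## 2 Framework

### 2.1 Definitions

Fix $n\ge2$, $\gamma\in(0,1)$, $\varepsilon\in[0,1)$ and a temperature $\tau>0$. Write $H=(1-\gamma)^{-1}$. Norms are sup norms unless stated otherwise, and $W_k$ denotes a sum of $k$ independent fair signs.

**Definition 1 (Markov game).** A finite Markov game has a state space $\mathcal S$, action sets $\mathcal A^1,\dots,\mathcal A^n$, rewards $R^i(s,a)$ and a transition kernel $T(s,a)$, where $a$ is the joint action. It is *common-interest* if all $R^i$ coincide, and *constant-sum* if $\sum_iR^i$ is constant.

**Definition 2 (Q-tables).** A profile of tables is a vector $x=(x^i(s,a))$, indexed by $i$, $s\in\mathcal S$ and $a\in\mathcal A^i$. In state $s$, player $i$ draws her action from $\pi^i_x(\cdot|s)=\sigma(x^i(s,\cdot))$, where
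$$\sigma(y)(a)=(1-\varepsilon)\rho_y(a)+\frac{\varepsilon}{\#\mathcal A^i},\qquad \rho_y(a)=\frac{e^{y(a)/\tau}}{\sum_be^{y(b)/\tau}}.$$
She then moves the visited entry towards the target $R^i+\gamma\max_bx^i(s',b)$, where $s'$ is the next state. An *on-policy table* (expected SARSA) uses $\sum_b\pi^i_x(b|s')x^i(s',b)$ in place of the maximum.

### 2.2 Homogenized Dynamics and Result Aimed

Let $\mu_x$ be the stationary law of the state under $\pi_x$. Let $\Phi(x)^i(s,a)$ be the expected target when $i$ plays $a$ in state $s$ and the others follow $\pi_x$. After absorbing the learning rate into time, the ODE of [1] is
$$\dot x^i(s,a)=w^i_x(s,a)\big[\Phi(x)^i(s,a)-x^i(s,a)\big],\qquad w^i_x(s,a)=\mu_x(s)\,\pi^i_x(a|s).\tag{1}$$
We call its right-hand side $\beta(x)$. Let $D$ be the set of profiles with entries in $[0,H]$.

**Definition 3 (Critical temperature).** A game is *stable* if there are $x^*\in D$ and $C,\nu>0$ such that every solution of (1) starting in $D$ satisfies
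$$\|x(t)-x^*\|\le Ce^{-\nu t}\|x(0)-x^*\|.$$
The critical temperature $\tau_c(n,\gamma,\varepsilon)$ is the supremum of the $\tau$ at which some admissible game, as defined below, is not stable for Q-tables.

## 3 Theoretical Results

### 3.1 Set up and Assumptions

A game is *admissible* if it satisfies the following two assumptions.

**Assumption 1.** All rewards lie in $[0,1]$.

**Assumption 2.** Under uniformly random play, the state chain is irreducible and aperiodic.

In an admissible game, $\beta$ is locally Lipschitz and the weights are bounded below on $D$ by some $w_0>0$. Since $\Phi(D)\subset D$, the set $D$ is forward invariant, and it contains a rest point by Brouwer's theorem. For Q-tables, $x$ is a rest point exactly when each $x^i$ is the optimal Q-function against the opponents' policies $\pi_x^{-i}$.

### 3.2 Main Results

We start with two estimates. Set
$$\kappa_k=\min\Big\{\sqrt k,\ \sqrt{2(k+1)/\pi}+\tfrac13(1+\ln k)\Big\}.$$

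**Lemma 1.** *Let $(M_k)$ be a martingale with $M_0=0$, increments bounded by $2$ in absolute value, and conditional variances at most $1$. Then $\mathbb E|M_k|\le\kappa_k$.*

A *scenario* for player $i$ is a family $y$ of vectors $y^j_{s,a}\in[0,H]^{\mathcal A^j}$, indexed by $j\ne i$, $s\in\mathcal S$ and $a\in\mathcal A^i$. It defines a Markov decision process for $i$: when she plays $a$ in state $s$, the opponents draw independently from the laws $\sigma(y^j_{s,a})$. Let $Q[y]$ be its optimal Q-function.

**Lemma 2.** *Under Assumption 1, $\|Q[y]-Q[y']\|\le\Lambda\|y-y'\|$, where*
$$\Lambda=\frac{\zeta}{2\tau}\sum_{r\ge1}\gamma^{r-1}\kappa_{(n-1)r},\qquad \zeta=\min\{1,(1-\varepsilon)e^{H/\tau}\}.$$

The lower bound on $\tau_c$ will be
$$\underline\tau=\frac{1-\varepsilon}{2}\sum_{r\ge1}\gamma^{r+1}\,\mathbb E|W_{(n-1)r}|.$$

**Theorem 1.** *Consider the ODE (1) for Q-tables.*

*(i) If $\Lambda<1$, every admissible game is stable. This holds in particular when $\tau>\frac12\sqrt{n-1}\,H^{3/2}$.*

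*(ii) If $\tau<\underline\tau$, some admissible common-interest game has at least two rest points. In another such game, the solution fails to converge for Lebesgue-almost every $x(0)\in D$. If $\tau<\frac{n-1}{n}\underline\tau$, both games can be taken constant-sum instead.*

*(iii) For fixed $n$ and $\varepsilon$, as $\gamma\to1$,*
$$\tau_c\sim\underline\tau\sim(1-\varepsilon)\sqrt{\frac{n-1}{8}}\;H^{3/2}.$$

For two players, the identity $\mathbb E|W_r|=\sum_{k<r}\mathbb P(W_k=0)$ gives
$$\frac{(1-\varepsilon)\gamma^2}{2(1-\gamma)\sqrt{1-\gamma^2}}\le\tau_c\le\frac1{2(1-\gamma)^{3/2}}.$$
With $\gamma=0.99$ and $\varepsilon=0$, this reads $347\le\tau_c\le500$. The one-step contraction argument needs $\tau>5000$, and no Q-value exceeds $100$.

The second theorem shows that the maximum in the target is responsible for the exponent. It is proved in Appendix A.5.

**Theorem 2.** *With on-policy tables, every admissible game is stable when $\tau\ge14\sqrt n\,H$.*

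### 3.3 Proof of the Main Theorem

**Step 1. Stability when $\Lambda<1$.** Let $x^*$ be a rest point and $x(t)$ a solution in $D$. Put $E(t)=\sup_{u\ge t}\|x(u)-x^*\|$.

Fix a time $t_0$ and a player $i$. Let $Y$ be the set of scenarios within distance $E(t_0)$ of the scenario $y^{*j}_{s,a}=x^{*j}(s,\cdot)$, and define
$$\Phi^+(q)(s,a)=\max_{y\in Y}\mathbb E_y\big[R^i+\gamma\max_bq(s',b)\,\big|\,s,a\big].$$
This is a monotone $\gamma$-contraction. Let $q^+$ be its fixed point. Since $Y$ is a product over the pairs $(s,a)$, one scenario $y^+$ attains all the maxima at $q^+$. Hence $q^+=Q[y^+]$. As $x^{*i}=Q[y^*]$, monotonicity and Lemma 2 give
$$x^{*i}\le q^+\le x^{*i}+\Lambda E(t_0).$$

Let $M(t)$ be the largest entry of $x^i(t)-q^+$. For $t\ge t_0$, the opponents' tables define a scenario in $Y$, so
$$\Phi(x(t))^i\le\Phi^+(q^++M(t))=q^++\gamma M(t).$$
Whenever $M>0$, its right derivative is therefore at most $-\nu M$, where $\nu=w_0(1-\gamma)$. Also $M(t_0)\le\|x(t_0)-x^*\|$.

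The same argument with a minimum over $Y$ bounds $x^i(t)$ from below. Together these give
$$\|x(t)-x^*\|\le\Lambda E(t_0)+e^{-\nu(t-t_0)}\|x(t_0)-x^*\|,\qquad t\ge t_0.$$
It follows that $E(0)\le\|x(0)-x^*\|/(1-\Lambda)$ and $E(t_0+t_1)\le(\Lambda+e^{-\nu t_1})E(t_0)$. Taking $t_1$ large proves stability.

Jensen's inequality gives $\sum_r\gamma^{r-1}\sqrt r\le H^{3/2}$, so $\Lambda\le\sqrt{n-1}\,H^{3/2}/(2\tau)$. This proves (i).

**Step 2. A family of games.** A Q-table evaluates a future in which its owner is greedy and the opponents keep exploring. We give each player an action that is greedy but rarely sampled. Different players then evaluate different parts of the state space, and each part can be made nearly extremal for Lemma 2.

The parameters are integers $K,L,m\ge1$, a number $\eta\in(0,1)$, and signs $\chi_\ell\in\{\pm1\}$ for $\ell\in\mathbb Z/m\mathbb Z$. Put $\delta=\gamma(1-\eta)$ and $\psi(z)=\frac12(1+\operatorname{sign}z)$, with $\operatorname{sign}0=0$.

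Each player has $K$ copies of the action $+1$, $K$ copies of $-1$, and one action $0$, called the *key*. Each *layer* $\ell$ contains:

- *walk states* $(\ell,i,o,r,z)$, with owner $i$, orientation $o\in\{-1,0,1\}$, and integers $0\le r<L$ and $|z|\le(n-1)r$;
- *gates* $(\ell,i,b)$, with owner $i$ and $b=(b^j)_{j\ne i}\in\{-1,0,1\}^{n-1}$;
- one *sink*.

With probability $\eta$, the game *restarts* at a uniformly random state. Otherwise it moves as follows.

- At a walk state, put $z'=z+o\sum_{j\ne i}a^j$. If $a^i=0$, go to $(\ell,i,o,r+1,z')$, or to the layer's sink if $r+1=L$. If $a^i\ne0$, go to the gate $(\ell,i,a^{-i})$.
- At a gate, if exactly one player $j$ plays the key and $j\ne i$, go to $(\ell+1,j,\chi_\ell b^j,0,0)$. Otherwise go to the layer's sink.
- At a sink, stay.

A player who is alone in playing the key wins a prize $P$. It equals $\eta+(1-\eta)\psi(z')$ at a walk state that she owns, and $\eta$ elsewhere. Rewards come in two versions.

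- *Common-interest:* everyone receives $P$, or $0$ if nobody wins. Put $c=1$.
- *Constant-sum:* the winner receives $\frac1n+\frac{n-1}nP$ and each other player receives $\frac{1-P}n$. Everyone receives $\frac1n$ if nobody wins. Put $c=\frac{n-1}n$.

Both versions are admissible, and all their transition probabilities are positive. Assume from now on that $\tau<c\,\underline\tau$.

**Step 3. The limit $K\to\infty$.** Let $\mathcal X$ be the space of profiles that agree on copies of the same action. It is invariant under (1), contains all rest points, and does not depend on $K$.

On $\mathcal X$, the law of the value of each action is a smooth function of $(x,1/K)$ up to $1/K=0$. So are the rescaled weights $2Kw_x$, which remain positive. At $K=\infty$, player $j$ plays $\pm1$ with mean
$$(1-\varepsilon)\tanh\frac{d^j(s)}{\tau},\qquad d^j(s)=\tfrac12\big(x^j(s,1)-x^j(s,-1)\big).$$
The *gaps* of $x$ are the numbers $d^j(s)$ at walk states $s$ not owned by $j$.

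Let $B_K(x)$ be the profile of optimal Q-functions against $\pi_x$. Its fixed points are the rest points, and $B_K\to B_\infty$ uniformly on $D\cap\mathcal X$.

We compute $B_\infty(x)^k$. Restarts replace $\gamma$ by $\delta$ and add the same constant to all entries of the table. Up to a constant, player $k$ therefore faces the following problem, with discount $\delta$ and no restarts. Her opponents never play the key. A nonzero action costs $c\eta$. The key pays $c(1-\eta)\psi(z')$ at her own walk states and nothing elsewhere.

Her value $v^k$ is nonnegative, and it vanishes at sinks and at her own gates. Outside the other players' walk states, every nonzero action is worth $-c\eta$, so the key is strictly optimal. At a walk state of layer $\ell$ owned by another player, action $a$ is worth
$$\delta^2v^k(\ell+1,k,\chi_\ell a,0,0)-c\eta|a|.\tag{2}$$
Moreover,
$$v^k(\ell+1,k,o,0,0)=c(1-\eta)\sum_{r=1}^L\delta^{r-1}\,\mathbb E\,\psi(oZ_r),\tag{3}$$
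where $Z_r$ is the sum of the opponents' actions during the first $r$ steps of that walk. In particular, $B_\infty(x)$ depends only on the gaps of $x$.

Suppose that each opponent $j$ has a constant gap $d^j$ in layer $\ell+1$. By (2) and (3), the gaps of $B_\infty(x)^k$ in layer $\ell$ all equal $\chi_\ell G(d^{-k})$, where
$$G(d^{-k})=\frac{c(1-\eta)}2\sum_{r=1}^L\delta^{r+1}\,\mathbb E\operatorname{sign}Z_r.$$
The function $G$ is symmetric, odd, and nondecreasing in each variable.

Put $g(d)=G(d,\dots,d)$. Differentiating the law of the signs at $d=0$ gives
$$g'(0)=\frac{c(1-\eta)(1-\varepsilon)}{2\tau}\sum_{r=1}^L\delta^{r+1}\,\mathbb E|W_{(n-1)r}|.\tag{4}$$
This tends to $c\,\underline\tau/\tau>1$ as $L\to\infty$ and $\eta\to0$. Fix $L$ and $\eta$ with $g'(0)>1$.

**Step 4. Several rest points.** Take $m=1$ and $\chi=1$, and choose a small $d>0$ with $g(d)>d$. Let $C_+$ be the set of profiles in $D\cap\mathcal X$ whose gaps are all at least $d$. Define $C_-$ likewise, with gaps at most $-d$.

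For $x\in C_+$, couple the opponents' actions one by one with independent signs of gap $d$. Equations (2) and (3) show that all gaps of $B_\infty(x)$ are at least $g(d)$. Thus $B_K(C_+)\subset C_+$ for large $K$, and similarly $B_K(C_-)\subset C_-$. Brouwer's theorem gives a rest point in each of these disjoint, nonempty, compact convex sets.

**Step 5. Nonconvergence.** Now take $m$ even and $\prod_\ell\chi_\ell=-1$. At a fixed point of $B_\infty$, formula (2) shows that the gaps depend only on the player and the layer. They satisfy
$$d^k_\ell=\chi_\ell G(d^{-k}_{\ell+1}).$$
By symmetry and monotonicity, $d^j_\ell-d^k_\ell$ is a nonnegative multiple of $-\chi_\ell(d^j_{\ell+1}-d^k_{\ell+1})$. Going once around the layers, this difference is a nonpositive multiple of itself. It therefore vanishes.

The common gap satisfies $d_\ell=\chi_\ell g(d_{\ell+1})$, which is a nonnegative multiple of $\chi_\ell d_{\ell+1}$. It vanishes by the same argument. Hence $B_\infty$ has a unique fixed point $\bar x$.

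At $\bar x$, the three orientations have the same value in (3). By (2), the key is then the strict maximizer for every player in every state.

By compactness, all rest points approach $\bar x$ as $K\to\infty$. For large $K$, the field $\beta$ is thus smooth near each of them, with Jacobian $\operatorname{diag}(w_x)(\nabla\Phi-I)$. The restrictions of these Jacobians to $\mathcal X$, multiplied by $2K$, converge to a single matrix $J$.

By Lemma 3 below, we can fix $m$ so that $J$ has an eigenvalue with positive real part. For large $K$, every rest point is then linearly unstable. Lemma 4 completes the proof of (ii).

**Step 6. Asymptotics.** Both $\kappa_k$ and $\mathbb E|W_k|$ are asymptotic to $\sqrt{2k/\pi}$, and
$$\sum_{r\ge1}\gamma^r\sqrt r\sim\frac{\sqrt\pi}2H^{3/2}.$$
Put $a_*=(1-\varepsilon)\sqrt{(n-1)/8}$. Then $\underline\tau\sim a_*H^{3/2}$, and $\tau_c\ge\underline\tau$ by (ii).

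If $\tau=aH^{3/2}$ with $a>a_*$, then $\zeta\to1-\varepsilon$ and $\Lambda\to a_*/a<1$. Since $\Lambda$ decreases in $\tau$, part (i) gives $\tau_c\le aH^{3/2}$ for $\gamma$ near one. This proves (iii). ∎

### 3.4 Additional Lemmas

**Lemma 3.** *Fix $L$ and $\eta$ with $g'(0)>1$. For all sufficiently large even $m$, the matrix $J$ of Step 5 has an eigenvalue with positive real part.*

**Lemma 4.** *Suppose that $\beta$ is smooth near every rest point and that its Jacobian at each of them has an eigenvalue with positive real part. Then the initial conditions in $D$ whose solution converges form a Lebesgue-null set.*

## 4 Example: Coordination with a Counter

The games of Section 3 have many actions and rarely visited states. Neither feature is needed for the exponent $3/2$.

### 4.1 Description

Two players choose $a^i\in\{\pm1\}$. The state $(z,b^1,b^2)$ consists of a counter $z\in\mathbb Z/M\mathbb Z$ and the previous actions. Here $M\ge5$ is odd, and we put $k=2\pi/M$. The common reward is
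$$(1-\eta)\,\frac{1+\sin kz}{2}+\frac\eta2\,\#\{i:a^i=b^i\}.$$
The counter moves by $\pm1$, with mean step
$$\frac{(a^1-\bar m b^1)(a^2-\bar m b^2)}{(1+\bar m)^2},\qquad \bar m=(1-\varepsilon)\tanh\frac{\eta}{4\tau}.$$
In the limit $\eta\to0$, the counter rises when the actions match and falls otherwise. The game is admissible for small $\eta$.

### 4.2 Verification of the Instability

For a suitable constant $C$, the profile
$$x^i((z,b),a)=C+\frac{(1-\eta)\sin kz}{2(1-\gamma\cos k)}+\frac\eta2\mathbf 1\{a=b^i\}$$
is a rest point. Indeed, the opponent's mean action is $\bar mb^j$, so the counter takes a fair step whatever $i$ plays. Repeating the previous action is strictly greedy.

As $\eta\to0$, all weights tend to $1/(8M)$ and the Jacobian converges. Its limit preserves the perturbations $h^i((z,b),a)=a\,u(z)$. On them it acts as $1/(8M)$ times the symmetric operator
$$u\mapsto\gamma\,\frac{u(z+1)+u(z-1)}2-u(z)+\theta\cos(kz)\,u(z),\qquad \theta=\frac{(1-\varepsilon)\gamma\sin k}{2\tau(1-\gamma\cos k)}.$$
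The last term comes from the change $(1-\varepsilon)u(z)/\tau$ in the opponent's mean action. The first is present because the greedy action in the next state is again $a$. An on-policy target would average it to zero.

On the orthonormal pair $1,\sqrt2\cos kz$, the quadratic form of this operator has matrix
$$\begin{pmatrix}-(1-\gamma)&\theta/\sqrt2\\ \theta/\sqrt2&-(1-\gamma\cos k)\end{pmatrix}.$$
Its determinant is negative when
$$\tau<\frac{(1-\varepsilon)\gamma\sin k}{\sqrt{8(1-\gamma)(1-\gamma\cos k)^3}}.$$
The operator then has a positive eigenvalue, so the rest point is unstable for small $\eta>0$. With $M\sim2\pi\sqrt H$, the right-hand side is asymptotic to $(1-\varepsilon)H^{3/2}/\sqrt{27}$.

## 5 Discussion

Above $\tau_c$, the approximation of [1] extends to all times. The proof in [1] bounds the mean error on a fixed horizon by a quantity $\epsilon_N\to0$ that does not depend on the starting point in $D$. Choose a horizon over which the flow halves the distance to $x^*$. Over each such period, the mean distance of the scaled process $X^N$ to $x^*$ is halved, up to $\epsilon_N$. Hence
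$$\sup_{t\ge0}\mathbb E\|X^N_{\lfloor Nt\rfloor}-x(t)\|\to0.$$

Near $\tau_c$, every action probability is within a factor $e^{H/\tau}=1+O(\sqrt{1-\gamma})$ of uniform. Nearly random play is therefore no guarantee that the tables converge. Each table extrapolates the opponents' small biases along a greedy path that its owner almost never follows.

The threshold is a worst case over games, and a particular game may be stable far below it. We have not determined the best constant in two subclasses. For constant-sum games, it is known up to the factor $(n-1)/n$. For two players with two actions each, it lies between $(1-\varepsilon)/\sqrt{27}$ and $(1-\varepsilon)/\sqrt8$.

## A Additional Proofs

### A.1 Lemma 1

Cauchy–Schwarz gives $\mathbb E|M_k|\le\sqrt k$.

For the other bound we use Lindeberg's method. Let $N$ be standard normal and put $F_s(z)=\mathbb E|z+\sqrt sN|$. Then $F_s''$ is twice the density of $\sqrt sN$, so $F_s''\ge0$ and $|F_s'''|\le1/(2s)$.

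An increment $\xi$ has conditional third absolute moment at most $2$, and $\mathbb E|N|^3\le2$. Applying Taylor's formula to each gives
$$\mathbb EF_s(z+\xi)\le F_s(z)+\tfrac12F_s''(z)+\frac1{6s}\le F_{s+1}(z)+\frac1{3s}.$$
Starting from $|z|\le F_1(z)$ and removing the increments in reverse order, we obtain
$$\mathbb E|M_k|\le F_{k+1}(0)+\sum_{s=1}^k\frac1{3s}\le\sqrt{2(k+1)/\pi}+\tfrac13(1+\ln k).\qquad∎$$

### A.2 Lemma 2

The optimal Q-function is a pointwise maximum over deterministic stationary policies. It suffices to prove the bound for one such policy and one initial state–action pair.

Interpolate linearly from $y$ to $y'$, and put $\Delta=\|y'-y\|$. Consider one draw by an opponent. Let $\rho$ be its softmax law, $p$ its full law, and $h$ the corresponding component of $y'-y$. The derivative of the log-probability of the drawn action $b$ is
$$\xi=\frac{(1-\varepsilon)\rho(b)}{p(b)}\cdot\frac{h(b)-\mathbb E_\rho h}{\tau}.$$
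Since the scenario has entries in $[0,H]$, we have $p\ge e^{-H/\tau}\rho$. Also $p\ge(1-\varepsilon)\rho$. The first factor is therefore at most $\zeta$. Conditionally on the past,
$$\mathbb E\xi=0,\qquad|\xi|\le\frac{2\zeta\Delta}\tau,\qquad\mathbb E\xi^2\le\frac{(1-\varepsilon)\zeta}{\tau^2}\operatorname{Var}_\rho h\le\Big(\frac{\zeta\Delta}{\tau}\Big)^2.$$

The history up to the $r$-th reward $R_r$ contains $(n-1)r$ such draws. Let $S_r$ be the sum of their terms $\xi$. Along the interpolation, the derivative of $\mathbb ER_r$ is $\mathbb E[(R_r-\frac12)S_r]$. By Lemma 1, its absolute value is at most $\zeta\Delta\,\kappa_{(n-1)r}/(2\tau)$. Integrate, multiply by $\gamma^{r-1}$, and sum over $r$. ∎

### A.3 Lemma 3

At $K=\infty$, actual play enters walk states only by restarts. It enters gates only by restarts or from walk states of the same layer. At $\bar x$, the rescaled weights of walk states and gates are therefore $1/m$ times positive numbers independent of $m$ and $\ell$. They are unchanged by permuting the players, or by changing the sign of $o$, of an action, or of a coordinate of $b$.

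For a perturbation $h\in\mathcal X$, define
$$\begin{aligned}
p_\ell(r,z)&=\operatorname{avg}\ o\,h^i((\ell,i,o,r,z),0),\\
u_\ell(r,z)&=\operatorname{avg}\ a\,h^j((\ell,i,o,r,z),a),\\
q_\ell&=\operatorname{avg}\ b^j\,h^j((\ell,i,b),0).
\end{aligned}$$
The averages run over $i$, over $j\ne i$, and over the values $\pm1$ of $o$, $a$ and the coordinates of $b$. These functionals are linearly independent, because they involve disjoint coordinates.

Let $v(r,z)$ be the owner's value in Step 3 at $\bar x$ for $o=\pm1$, with $v(L,\cdot)=0$. Write $W=W_{n-1}$ and
$$\theta_{r,z}=\frac{1-\varepsilon}\tau\,\mathbb E\Big[W\big(c(1-\eta)\psi(z+W)+\delta v(r+1,z+W)\big)\Big].$$
The equation $\dot h=mJh$ implies the closed system
$$\begin{aligned}
\dot p_\ell(r,z)&=\omega_{r,z}\big[\theta_{r,z}u_\ell(r,z)+\delta\,\mathbb Ep_\ell(r+1,z+W)-p_\ell(r,z)\big],\\
\dot u_\ell(r,z)&=\omega'\big[\delta q_\ell-u_\ell(r,z)\big],\\
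\dot q_\ell&=\omega''\big[\delta\chi_\ell\,p_{\ell+1}(0,0)-q_\ell\big],
\end{aligned}\tag{5}$$
where $p_\ell(L,\cdot)=0$ and the positive rates do not depend on $m$.

To check (5), recall that each maximum is attained only at the key. The signed averages cancel the restart and sink terms. The term $\theta_{r,z}u_\ell$ is the effect of the opponents' changed mean actions on the owner. There is no such term in the last two lines, because the corresponding targets at $\bar x$ do not depend on the opponents' signs.

Seek a solution proportional to $e^{\lambda t}$ with $\operatorname{Re}\lambda\ge0$. Solve for $q_\ell$, then for $u_\ell$, then for $p_\ell$ backwards in $r$. This gives
$$p_\ell(0,0)=\chi_\ell\,\Gamma(\lambda)\,p_{\ell+1}(0,0).$$
Here $\Gamma$ is a real rational function independent of $m$. Its poles are negative, and it vanishes at infinity.

For the fair walk $Z$ we have $\Gamma(0)=\delta^2\sum_{r<L}\delta^r\,\mathbb E\theta_{r,Z_r}$. Expanding $v$ and summing the increments of $Z$ gives
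$$\Gamma(0)=\frac{c(1-\eta)(1-\varepsilon)}{\tau}\sum_{r=1}^L\delta^{r+1}\,\mathbb E[Z_r\psi(Z_r)]=g'(0)>1,$$
by (4). Hence $\Gamma(\lambda_0)=1$ for some $\lambda_0>0$.

By the open mapping theorem, for every large $m$ there is a $\lambda$ with positive real part and $\Gamma(\lambda)=e^{\mathrm i\pi/m}$. Then $\Gamma(\lambda)^m\prod_\ell\chi_\ell=1$, so $\lambda$ is an eigenvalue of (5). Since (5) is a linear quotient of $\dot h=mJh$, the number $\lambda/m$ is an eigenvalue of $J$. ∎

### A.4 Lemma 4

We follow the argument of [19]. The center-stable manifold theorem [18, Theorem III.7] states that a fixed point of a smooth local diffeomorphism has a neighborhood $U$ with the following property. All points whose forward iterates remain in $U$ lie on a $C^1$ disc tangent to the generalized eigenspace for eigenvalues of modulus at most one.

Apply this to the time-one map at each rest point. The discs have positive codimension. The set of rest points is compact, so finitely many of the neighborhoods cover it.

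A convergent solution tends to a rest point, and therefore lies on one of these finitely many discs at some integer time. By Grönwall's lemma, each time-$k$ map is bi-Lipschitz from $D$ onto its image. The initial conditions in question thus lie in a countable union of null sets. ∎

### A.5 Theorem 2

Let $x^*\in D$ be a rest point, and set $\theta=H/\tau\le1/(14\sqrt n)$. For $x\in D$, define
$$v^i=\frac{x^{*i}}H-\frac12\in\Big[-\frac12,\frac12\Big],\qquad h^i=\frac{x^i-x^{*i}}H\in[-1,1].$$
We use the Lyapunov function $\mathcal L=\sum_i\mathcal L_i$, where
$$\mathcal L_i=\sum_{s,a}\big(2+v^i(s,a)^2\big)\,h^i(s,a)^2.$$

*Dissipation.* Let $(s,a,s',a')$ be two consecutive steps of stationary play under $\pi_x$. Fix $i$, and write $v,h$ for the entries at $(s,a^i)$. Using an independent coin, let $(\hat v,\hat h)$ be the entries at $(s',a'^i)$ with probability $\gamma$, and $(R^i(s,a)-\frac12,0)$ otherwise. Put
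$$f=\hat h-h,\qquad g=\hat v-v,\qquad\phi=2+v^2,\qquad\hat\phi=2+\hat v^2.$$
Equation (1) gives $\dot{\mathcal L}_i=2\mathbb E[\phi h(f+g)]$.

Invariance of $\mu_x$ gives $\mathbb E[\hat\phi\hat h^2]=\gamma\,\mathbb E[\phi h^2]$. Expanding this identity,
$$2\mathbb E[\phi hf]=-(1-\gamma)\mathbb E[\phi h^2]-\mathbb E\big[(\hat\phi-\phi)(h^2+2hf)+\hat\phi f^2\big].$$
We have $\hat\phi-\phi=g^2+2vg$, $|\hat\phi-\phi|\le|g|$, and $2|ghf|\le\frac23g^2h^2+\frac32f^2$. With $A_i=\mathbb E[g^2h^2]$ and $F_i=\mathbb E[f^2]$, it follows that
$$\dot{\mathcal L}_i\le-(1-\gamma)\mathbb E[\phi h^2]-\tfrac13A_i-\tfrac12F_i+\mathbb E[(2\phi-2vh)hg].\tag{6}$$

*The remaining term.* Introduce the likelihood ratios
$$Z=\prod_{j\ne i}\frac{\pi^j_{x^*}(a^j|s)}{\pi^j_x(a^j|s)},\qquad Z'=\frac{\pi^i_{x^*}(a'^i|s')}{\pi^i_x(a'^i|s')}\le e^{2\theta}.$$
The rest-point equation says that $\mathbb E[gZZ'\mid s,a^i]=0$. Since $|2\phi-2vh|\le\frac{11}2$, the last term of (6) is at most
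$$\tfrac{11}2\sqrt{A_i\,\mathbb E(1-ZZ')^2}.$$

Let $c_j(s)$ be the chi-squared divergence of $\pi^j_{x^*}(\cdot|s)$ from $\pi^j_x(\cdot|s)$. Their softmax parts satisfy $\rho^*\propto\rho\,e^{-\theta h^j}$. Hence
$$c_j(s)\le(1-\varepsilon)\frac{\operatorname{Var}_\rho e^{-\theta h^j}}{(\mathbb E_\rho e^{-\theta h^j})^2}\le\theta^2e^{4\theta}\operatorname{Var}_{\pi^j_x(\cdot|s)}h^j(s,\cdot).$$
The expectation of the last variance is at most $F_j$. Indeed,
$$F_j=\gamma\,\mathbb E\big(h^j(s',a'^j)-h^j(s,a^j)\big)^2+(1-\gamma)\,\mathbb E\,h^j(s,a^j)^2,$$
and each of these two expectations dominates it. For the first, condition on $(s,a,s')$ and use stationarity.

Now $e^{4\theta}\le1.23$ and $\sum_jc_j(s)\le0.007$. With $F=\sum_jF_j$, we get
$$\mathbb E(1-Z')^2\le1.23\,\theta^2F_i,\qquad\mathbb E(1-Z)^2=\mathbb E\prod_{j\ne i}(1+c_j(s))-1\le1.25\,\theta^2(F-F_i).$$
Writing $1-ZZ'=(1-Z')+Z'(1-Z)$ gives $\mathbb E(1-ZZ')^2\le4\theta^2F$.

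*Conclusion.* Put $A=\sum_iA_i$. The last terms of (6) sum to at most
$$11\theta\sqrt{nAF}\le\tfrac{11}{14}\sqrt{AF}\le\tfrac13A+\tfrac12F.$$
Therefore $\dot{\mathcal L}\le-(1-\gamma)w_0\mathcal L$, which proves stability. ∎
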